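# Minima at Infinity in Neural Networks with Few Neurons: Merging Neurons Line Up at Chebyshev Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A small network trained by gradient flow often has no limit in parameter space: several incoming vectors merge while their outgoing weights diverge. We determine these dynamics for any number of neurons. Suppose that $m$ neurons merge into a derivative of order $m-1$ and that one explicit scalar is non-zero. Then their incoming vectors line up at the zeros of the $m$-th Chebyshev polynomial, at scale $t^{-1/(2m)}$. Their outgoing weights follow an alternating sine profile and grow like $t^{(m-1)/(2m)}$. The shape and the exponents do not depend on the activation function, the target, or the input dimension.

For generic targets and networks with at most two inputs or at most four neurons, we prove that no other divergence occurs on the way to a minimum in function space, provided the incoming vectors do not blow up, vanish, or become opposite. The loss then converges either exponentially or like a constant times $t^{-1/m}$, for an integer $m$ at most the width. Every pattern of merging attracts an open set of initializations for an open set of targets.

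## 1 Introduction

Wide two-layer networks have a mature convergence theory (Jacot et al., 2018; Chizat & Bach, 2018). For narrow networks, even the last phase of training is poorly understood. Anonymous (n.d.) and Şimşek et al. (2023) describe two ways in which a narrow student compresses a teacher: it copies teacher neurons, or it averages them.

Section 4.2 of the former paper also reports trajectories that do not converge. Two neurons approach each other, and their outgoing weights grow with opposite signs. Martinelli et al. (2025) found that such *channels to infinity* are common, that the pair computes a derivative, and that larger groups also occur. They left open a general proof of convergence and the description of the larger groups. We ask: *when neurons merge, which arrangement does gradient flow select, and how fast does it get there?*

A derivative of order $m-1$ can be approximated by a finite difference on any $m$ distinct points, so the limit function does not determine the arrangement. We prove that the flow selects Chebyshev nodes, and we compute the rates with their constants (Theorem 3.1). The law extends to hidden layers of deep networks (Theorem 3.3).

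We then show that this law accounts for the generic minima of networks with two inputs or four neurons (Theorem 4.1). Finally, every pattern of merging occurs robustly. For erf, a teacher with one extra neuron can force all student neurons to merge in every near-optimal run (Theorem 4.2).

| neurons | positions | outgoing weights | spacing | weight size | excess loss |
|---|---|---|---|---|---|
| 2 | $(1,-1)$ | $(1,-1)$ | $t^{-1/4}$ | $t^{1/4}$ | $t^{-1/2}$ |
| 3 | $(1,0,-1)$ | $(1,-2,1)$ | $t^{-1/6}$ | $t^{1/3}$ | $t^{-1/3}$ |
| 4 | $(r,1,-1,-r)$ | $(1,-r,r,-1)$ | $t^{-1/8}$ | $t^{3/8}$ | $t^{-1/4}$ |

Table 1: *The first cases of the law, up to scale.* Here $r=1+\sqrt2$. Equal spacing would give $r=3$.

### 1.1 Related Work

Fukumizu & Amari (2000) showed that splitting a neuron creates a line of critical points. Anonymous (n.d.) and Ding et al. (2026) study its second-order nature, and the former propose a two-dimensional toy model for divergence near it. The closest work to ours is Martinelli et al. (2025). For two neurons at distance $\epsilon$, they identify the limit as a gated linear unit and show that the excess loss and its slope scale as $\epsilon^2$ and $\epsilon^3$. The exponents in the first row of Table 1 can be guessed from this expansion. They also analyze an example with two erf neurons.

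Another line of work shows that best approximations need not exist, for tensors (de Silva & Lim, 2008; Stegeman, 2013) and for networks (Petersen et al., 2021; Lim et al., 2022; Arjevani et al., 2025). In one variable, it is classical that the missing limits are derivatives (Braess, 1986). Kranz et al. (2025) prove that gradient flow diverges for polynomial targets. These results do not give the arrangement of the neurons or exact rates.

Our proofs borrow several ideas. The convergence argument follows the pattern of the perceptron proof (Novikoff, 1962). The deformation in Appendix C.3 is in the spirit of Motzkin & Taussky (1955), and the fact that planar limits can be split into real points goes back to Briançon & Galligo (1973). The first step of Appendix B.1 is a real-rooted case of a parametrization of Douady et al. (2005). The extrema of Chebyshev polynomials are known to be optimal for numerical differentiation on a fixed interval (Rivlin, 1975). Our extremal problem is different and selects the zeros.

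## 2 Preliminaries and Overview

### 2.1 Gradient Flow for Few Neurons

The input is $x\sim\mathcal N(0,I_d)$, and $H$ is the corresponding $L^2$ space. The activation $\sigma$ is real-analytic and not a polynomial, and it and its derivatives grow at most polynomially. Softplus, sigmoid, tanh, erf and GELU qualify. The map $\Phi(w)=(x\mapsto\sigma(w\cdot x))$ is then smooth from $\mathbb R^d$ to $H$.

For $\theta=(w_1,a_1)\oplus\dots\oplus(w_n,a_n)$ and a target $f^*\in H$, put

$$f=\sum_{j=1}^na_j\Phi(w_j),\qquad L(\theta)=\tfrac12\|f-f^*\|^2,\qquad R(w)=\langle f-f^*,\Phi(w)\rangle .$$

We call $R$ the *residual function*. Gradient flow reads

$$\dot a_j=-R_t(w_j),\qquad \dot w_j=-a_j\nabla R_t(w_j).\tag{1}$$

It satisfies $\int|\dot\theta|^2dt\le L(\theta(0))$, and hence exists for all time. We write $\mathcal M_n$ for the closure in $H$ of the set of network functions with $n$ neurons.

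### 2.2 Limits of Merging Neurons

We encode a group of neurons by the signed measure $\nu=\sum_ja_j\delta_{w_j}$, whose *nodes* are the $w_j$. A *distribution* $T$ will mean a finite linear combination of partial derivatives evaluated at points of $\mathbb R^d$. It represents the function $f_T=T(\Phi)$.

The non-zero part of $T$ at one point is a *piece*. The *order* of a piece is its highest order of differentiation. The *length* of $T$ is the rank of the bilinear form $(p,q)\mapsto T(pq)$ on polynomials.

The length is a lower bound on the number of neurons needed to produce a piece, and a piece of order $m-1$ has length at least $m$. We call it a **chain** if its length is exactly $m$. For a chain at $w_*$, there is a coordinate $z$ of $w$, with value $z_*$ at $w_*$, such that

$$T(\phi)=\frac1{(m-1)!}\,\frac{d^{m-1}}{dz^{m-1}}\Big[Q(z)\,\phi(\gamma(z))\Big]_{z=z_*},\qquad b:=Q(z_*)\ne0 .\tag{2}$$

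Here $\gamma$ is a curve through $w_*$ parametrized by its coordinate $z$. Its other coordinates, and $Q$, are polynomials of degree less than $m$. Appendix A proves these facts. A chain of length one is a neuron, and a chain of length two is a gated linear unit.

Section 3 describes how gradient flow approaches a chain. Section 4 shows when chains are the only possible limits.

## 3 Merging Neurons Line Up at Chebyshev Nodes

Let $\omega_j=(2j-1)\pi/(2m)$ for $j=1,\dots,m$. The numbers $\chi_j=\cos\omega_j$ are the zeros of the $m$-th Chebyshev polynomial.

**Theorem 3.1.** *Let $d$ and $n\ge m\ge2$ be arbitrary. Suppose that the network function converges in $H$ along (1), with limiting residual function $R$. Suppose that the incoming vectors of $m$ neurons tend to $w_*$, and that the measure of these neurons converges on polynomials to a piece of order $m-1$ at $w_*$. Write this chain as in (2), and set*

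$$v=\gamma'(z_*),\qquad h=\frac{(R\circ\gamma)^{(m+1)}(z_*)}{m!},\qquad \Lambda=\frac{8m^3}{(m-1)^2(m+1)}\,\frac hb .$$

*If $h\neq0$, then $\Lambda>0$ and, after relabeling the $m$ neurons,*

$$\begin{aligned}w_j(t)-\bar w(t)&=2\,(\Lambda t)^{-\frac1{2m}}\big(v\cos\omega_j+o(1)\big),\\ a_j(t)&=\frac bm\,(\Lambda t)^{\frac{m-1}{2m}}\big((-1)^{j-1}\sin\omega_j+o(1)\big),\end{aligned}\tag{3}$$

*where $\bar w$ is the mean of their incoming vectors.*

The theorem makes no assumption on the Hessian or on the initial arrangement. Other groups of neurons may diverge at the same time, at other rates.

The mechanism is as follows. For positions $z=(z_1,\dots,z_m)$ along the curve, let $P$ be the monic polynomial with these roots, and define

$$\alpha_j(z)=\frac1{P'(z_j)},\qquad \beta_j(z)=\frac1m\sum_{i=1}^m\int_{z_j}^{z_i}P .$$

To compute a derivative, the outgoing weights must satisfy $a\approx b\,\alpha(z)$. Large outgoing weights pin the neurons to critical points of the residual function, whose derivative along the curve is therefore close to $hP$. This gives $\dot a\approx h\,\beta(z)$. A self-similar motion needs $\alpha$ and $\beta$ to be parallel, which happens at the Chebyshev nodes.

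Convergence to this shape follows from a sharp inequality on the space of shapes

$$\mathcal X=\Big\{\xi_1>\dots>\xi_m:\ \sum_j\xi_j=0,\ |\xi|^2=m/2\Big\}\ni\chi .$$

**Lemma 3.2.** *Let $c_m=m/(2(m^2-1))$.*

*i. For $\xi,\eta\in\mathcal X$ we have $\alpha(\eta)\cdot\beta(\xi)\ge c_m$, with equality exactly when $\xi=\eta$.*

*ii. The map $\xi\mapsto\alpha(\xi)/|\alpha(\xi)|$ is a homeomorphism of $\mathcal X$ onto its image.*

*iii. $\alpha_j(\chi)=\frac{2^{m-1}}m(-1)^{j-1}\sin\omega_j$ and $\beta_j(\chi)=\frac{2^{1-m}m}{m^2-1}(-1)^{j-1}\sin\omega_j$.*

### 3.1 Hidden Layers of Deep Networks

In a hidden layer of a deep network, the outgoing weights are vectors $a_j\in\mathbb R^{d_{\rm out}}$, and gradient flow has the form

$$\dot a_j=-R_t(w_j),\qquad\dot w_j=-\nabla(a_j\cdot R_t)(w_j).\tag{4}$$

Now $R_t(w)$ is the average over the data of the backpropagated error times the activation of a neuron with incoming vector $w$. The data distribution and the smooth cost are arbitrary, and $w$ may include a bias.

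**Theorem 3.3.** *Let $m\ge2$ neurons follow (4) with square-integrable velocities. Suppose that $w_j\to w_*$, that $R_t\to R$ with all derivatives near $w_*$, and that the measure of these neurons converges on polynomials to a vector-valued piece of order $m-1$ at $w_*$. Then (2) holds with a vector-valued $Q$. Put*

$$q=Q/|Q|,\qquad b=|Q(z_*)|,\qquad h=\big(q\cdot (R\circ\gamma)\big)^{(m+1)}(z_*)/m!,$$

*and assume $h\ne0$. If both $d_{\rm out}\ge2$ and $m\ge3$, assume also that the ratios of the distances between the $m$ incoming vectors stay bounded. Then $\Lambda>0$ and (3) holds, with the expression for $a_j$ multiplied by $q(z_*)$.*

## 4 Generic Minima Are Made of Chains

Neurons can merge into limits that are not chains. For example, four neurons in the plane can compute a Laplacian. We show that for generic targets such planar limits are never minima.

A *generic target* is a random element $f^*=f_0+\sum_i\zeta_ig_i$ of $H$. The $\zeta_i$ are independent and have densities, the series converges almost surely, and the closed span of the $g_i$ contains every neuron $\Phi(w)$. Examples are a Gaussian random function with full support, and any fixed teacher plus an arbitrarily small multiple of one.

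A trajectory is *regular* if its incoming vectors are bounded and $\liminf_t|w_i+w_j|>0$ for all $i,j$, including $i=j$. No bound is placed on the outgoing weights. It *reaches a minimum* if some accumulation point of its network function is a local minimizer of $\|f-f^*\|$ on $\mathcal M_n$. By Lemma A.1, this includes every regular trajectory with $L\to\inf L$.

**Theorem 4.1.** *Let $d\le2$ with any $n$, or $n\le4$ with any $d$. For a generic target, almost surely, every regular trajectory that reaches a minimum has the following properties.*

*i. The network function converges to $f_T$, where $T$ is a sum of chains at distinct points with lengths $m_1+\dots+m_r=n$. Exactly $m_k$ incoming vectors converge to the point of the $k$-th chain.*

*ii. Every group with $m_k\ge2$ has $h_k\ne0$ and obeys (3).*

*iii. Let $m=\max_km_k$. If $m=1$, the parameters and the loss converge exponentially fast. Otherwise*

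$$L(\theta(t))-L_\infty\sim\frac m{m+1}\sum_{k:\,m_k=m}b_kh_k\,(\Lambda_kt)^{-1/m}.$$

*For arbitrary $d$ and $n$, the same holds if the diameter of every set of five incoming vectors stays bounded away from zero.*

The proof uses a form of neuron splitting. Splitting a chain apart about its center changes the function only at second order, so a sign condition can make the chain stable. Any other planar piece can be split into two real pieces at first order, with either sign. Being a minimum then requires one more equation than there are parameters.

### 4.1 One Missing Neuron Can Make the Whole Student Merge

**Theorem 4.2.** *Let $d$ be arbitrary, and let $n=m_1+\dots+m_r$ have $r'\ge1$ parts larger than one. There is an open set of targets in $H$, containing teachers with $n+r'$ neurons, such that for each of these targets:*

*i. Conclusions i–iii of Theorem 4.1 hold, with these lengths, for a non-empty open set of initializations.*

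*ii. If $\sigma(x)=\operatorname{erf}(x/\sqrt2)$, the infimum of $L$ is not attained. There is $\delta>0$ such that the conclusions hold for every trajectory whose loss drops below $\inf L+\delta$, up to the symmetries $(w_j,a_j)\to(-w_j,-a_j)$.*

Taking $r=1$ gives an open set of erf teachers with $n+1$ neurons for which every near-optimal run sends all $n$ student neurons to one point, up to sign. The loss converges like $t^{-1/n}$, the slowest rate that Theorem 4.1 allows.

## 5 Conclusion & Future Directions

Besides copying and averaging, a narrow student can compress its teacher by differentiating. Gradient flow then builds a specific finite-difference formula, and the size of the largest merging group can be read from the exponent of the learning curve.

The classification has three limits. It does not cover irregular trajectories, such as those with saturating neurons. It does not cover runs trapped with a redundant neuron, such as those ending at symmetry-induced minima. And for five or more neurons merging in dimension at least three, we do not know whether generic minima must be chains. It would also be useful to know how closely gradient descent approaches the Chebyshev shape before its finite step size stops it.

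## References

Anonymous. Towards a complete theory of neural networks with few neurons. Manuscript under double-blind review, n.d.

Y. Arjevani, J. Bruna, J. Kileel, E. Polak, and M. Trager. Geometry and optimization of shallow polynomial networks. arXiv:2501.06074, 2025.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

D. Braess. *Nonlinear Approximation Theory*. Springer, 1986.

J. Briançon and A. Galligo. Déformations distinguées d'un point de $\mathbb C^2$ ou $\mathbb R^2$. *Astérisque*, 7–8, 1973.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.*, 30, 2008.

T. Ding, D. Li, and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

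A. Douady, F. Estrada, and P. Sentenac. Champs de vecteurs polynomiaux sur $\mathbb C$. Manuscript, 2005.

K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13, 2000.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

P. Kergin. A natural interpolation of $C^K$ functions. *J. Approx. Theory*, 29, 1980.

J. Kranz, D. Gallon, S. Dereich, and A. Jentzen. SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. *NeurIPS*, 2025.

L.-H. Lim, M. Michałek, and Y. Qi. Best $k$-layer neural network approximations. *Constr. Approx.*, 55, 2022.

F. Martinelli, A. van Meegen, B. Şimşek, W. Gerstner, and J. Brea. Flat channels to infinity in neural loss landscapes. *NeurIPS*, 2025.

C. A. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.*, 10, 1980.

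T. S. Motzkin and O. Taussky. Pairs of matrices with property L. II. *Trans. Amer. Math. Soc.*, 80, 1955.

A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

P. Petersen, M. Raslan, and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.*, 21, 2021.

T. J. Rivlin. Optimally stable Lagrangian numerical differentiation. *SIAM J. Numer. Anal.*, 12, 1975.

B. Şimşek, A. Bendjeddou, W. Gerstner, and J. Brea. Should under-parameterized student networks copy or average teacher weights? *NeurIPS*, 2023.

A. Stegeman. A three-way Jordan canonical form as limit of low-rank tensor approximations. *SIAM J. Matrix Anal. Appl.*, 34, 2013.

## A General Properties of the Limits

We write $g[z_1,\dots,z_m]$ for the divided difference. It is smooth in the nodes and equals $\sum_j\alpha_j(z)g(z_j)$ when they are distinct. If $\sum_jy_j=0$, then

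$$g[\bar z+y_1,\dots,\bar z+y_m]=\frac{g^{(m-1)}(\bar z)}{(m-1)!}+\frac{|y|^2}2\,\frac{g^{(m+1)}(\bar z)}{(m+1)!}+O(|y|^3),\tag{5}$$

with no error term for polynomials of degree at most $m+1$.

Length is additive over pieces, by the Chinese remainder theorem. It is at most $n$ for a measure with $n$ nodes, and it is lower semicontinuous. Multiplying by a cutoff function gives the following *counting principle*: if measures with converging nodes tend to $T$ on smooth functions, then the length of each piece of $T$ is at most the number of nodes tending to its point.

Call a finite set *regular* if $w+w'\ne0$ for all its elements $w,w'$, equal or not.

**Lemma A.1.** *Let $\nu^i$ be measures whose $n$ nodes converge to $\bar w_1,\dots,\bar w_n$.*

*i. If a distribution $T\ne0$ has regular support, then $f_T\ne0$.*

*ii. If $\nu^i$ converges on polynomials of degree less than $n$, then it converges on all smooth functions, including $\Phi$, to a distribution supported in $\{\bar w_j\}$.*

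*iii. If $\{\bar w_j\}$ is regular and $\nu^i(\Phi)$ is bounded in $H$, the hypothesis of ii holds along a subsequence.*

*Proof.* i. Suppose $f_T=0$. Expanding at $x=0$ gives $T\big((w\cdot x)^l\big)=0$ for all $x$, for each of the infinitely many $l$ with $\sigma^{(l)}(0)\ne0$. Let the pieces have points $w_k$ and orders $s_k$. Choose $x$ so that the $|w_k\cdot x|$ are distinct and non-zero, and so that no top-order symbol of a piece vanishes at $x$. The $k$-th piece contributes $(C_k+o(1))\,l^{s_k}(w_k\cdot x)^l$ with $C_k\ne0$. One term dominates for large $l$, a contradiction.

ii. We use Kergin interpolation (Kergin, 1980; Micchelli, 1980). With $\Delta_l$ the standard simplex, of volume $1/l!$, the polynomial

$$K_w\phi(y)=\sum_{l=0}^{n-1}\int_{\Delta_l}D^l\phi\Big(\sum_{j=1}^{l+1}\lambda_jw_j\Big)[y-w_1,\dots,y-w_l]\,d\lambda$$

has degree less than $n$ and agrees with $\phi$ at every $w_j$. Its coefficients are continuous in the nodes, so $\nu^i(\phi)=\nu^i(K_{w^i}\phi)$ converges. The limit is bounded by a local $C^{n-1}$ norm of $\phi$, and it vanishes when $\phi$ vanishes near the $\bar w_j$. It is therefore a combination of derivatives at these points.

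iii. Suppose the restrictions of $\nu^i$ to polynomials of degree less than $n$ are unbounded. Normalizing them and applying ii to a subsequence gives $T\ne0$ with $f_T=0$, contradicting i. ∎

For a piece $T$, let $A_T$ be the quotient of the polynomial ring by the ideal $\{p:T(pq)=0\text{ for all }q\}$. Its dimension is the length of $T$. Let $\mathfrak m\subset A_T$ be the image of the polynomials vanishing at the point of $T$. If $T$ has order $s$, then $\mathfrak m^{s+1}=0$.

**Lemma A.2.** *A piece of order $m-1$ has length at least $m$. A chain has the form (2), with $Q$ and $\gamma$ unique given $z$. Suppose that measures with $m$ nodes tending to $w_*$ converge to this chain on polynomials. Then eventually the coordinates $z_j$ of the nodes are distinct, and*

$$w_j=\gamma^i(z_j),\qquad a_j=Q^i(z_j)/P'(z_j),\tag{6}$$

*where $Q^i,\gamma^i$ have the same form as $Q,\gamma$ and converge to them.*

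*Proof.* The case $m=1$ is immediate, so let $m\ge2$ and translate $w_*$ to $0$. Powers of linear forms span the homogeneous polynomials, so some linear form $z$ has $T(z^{m-1})\ne0$. The Hankel matrix $(T(z^{k+l}))_{0\le k,l<m}$ is anti-triangular and invertible. Hence the length is at least $m$.

If the length is $m$, then $1,\dots,z^{m-1}$ is a basis of $A_T$. So $w=\gamma(z)$ in $A_T$ for a polynomial curve of degree less than $m$, and $\gamma(0)=0$ because the coordinates are nilpotent. This gives (2) with $Q(z)=\sum_{l<m}T(z^{m-1-l})z^l$. The top-order part of $T$ is a non-zero multiple of $\partial_{\gamma'(0)}^{m-1}$, so $z$ can be chosen to be a coordinate. The values $T(z^k)$ determine $Q$, and the values $T(z^kw)$ determine $\gamma$ through the Hankel matrix.

The Hankel matrix of the measure $\nu^i$ is eventually invertible, so its $z_j$ are distinct. The coefficients of the interpolating curve $\gamma^i$ solve the Hankel system with right-hand side $\nu^i(z^kw)$, so they converge to those of $\gamma$. Finally, $Q^i(y)=\nu^i\big((P(y)-P(z))/(y-z)\big)$ satisfies (6) and converges to $Q$. ∎

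## B Proofs for Merging Neurons

### B.1 Proof of Lemma 3.2

Throughout, $W$ is a primitive of $P$.

*Step 1: the weights determine the nodes.* Let $\mathcal C$ be the set of strictly decreasing vectors with zero sum. Let $\mathcal K$ be the convex cone of zero-sum vectors whose partial sums $s_j$ satisfy $(-1)^{j-1}s_j>0$ for $j<m$. We show that $\alpha:\mathcal C\to\mathcal K$ is a diffeomorphism. Since $\alpha$ is homogeneous of degree $1-m$, this proves ii.

The $j$-th partial sum of $\alpha(z)$ is the coefficient of degree $m-1$ in the interpolating polynomial $g$ that equals $1$ at $z_1,\dots,z_j$ and $0$ at the other nodes. By Rolle's theorem, $g'$ has $j-1$ zeros above $z_j$ and $m-j-1$ zeros below $z_{j+1}$. It is positive somewhere in between. So this coefficient has sign $(-1)^{j-1}$, and $\alpha(z)\in\mathcal K$.

By (5), $\sum_j\alpha_j(z)g(z_j)$ is constant on $\mathcal C$ when $\deg g\le m$. If $d\alpha=0$ along a tangent vector $dz$, then $\sum_j\alpha_jg'(z_j)\,dz_j=0$ for all such $g$, which forces $dz=0$. Thus $\alpha$ is a local diffeomorphism.

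To see that it is proper, let $\alpha(z^i)\to\bar\alpha\in\mathcal K$ and pass to a subsequence with $z^i/|z^i|\to\bar\xi$. Then $\sum_j\bar\alpha_jg(\bar\xi_j)=0$ when $\deg g\le m-2$. If $\bar\xi$ had a repeated entry, we could take $g=1$ at its largest value and $g=0$ at its other values. A proper partial sum of $\bar\alpha$ would then vanish, which is impossible. So $\bar\xi\in\mathcal C$, and by homogeneity $|z^i|$ has a finite positive limit.

A proper local diffeomorphism is a covering map. As $\mathcal C$ is connected and $\mathcal K$ is simply connected, $\alpha$ is a diffeomorphism.

*Step 2: the inequality.* Fix $\eta$, and let $s_j$ be the partial sums of $\alpha(\eta)$. Summation by parts gives

$$\Psi(\xi):=\alpha(\eta)\cdot\beta(\xi)=-\sum_j\alpha_j(\eta)W(\xi_j)=\sum_{j<m}|s_j|\int_{\xi_{j+1}}^{\xi_j}|P|,$$

where $P$ has roots $\xi$. This function is homogeneous of degree $m+1$ and positive on the compact closure of $\mathcal X$. Let $\xi$ minimize it there.

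Suppose a value $y$ is repeated in $\xi$. Move its first copy to $y+\delta$ and its last copy to $y-\delta$. Outside $[y-\delta,y+\delta]$, the weight $|s_j|$ is unchanged and $|P|$ does not increase. The interval itself contributes $O(\delta^3)$. Meanwhile $|\xi|^2$ grows by $2\delta^2$. Rescaling to the original norm lowers $\Psi$, a contradiction. Hence $\xi\in\mathcal X$.

Now add to $W$ a small multiple of a polynomial $g$ of degree at most $m-2$. The roots of $P$ stay real and simple, and their sum and sum of squares do not change. Since $W'(\xi_j)=0$, stationarity gives $\sum_j\alpha_j(\eta)g(\xi_j)=0$. So $\alpha(\eta)$ is a multiple of $\alpha(\xi)$, and the multiple is positive because both lie in $\mathcal K$. Step 1 gives $\xi=\eta$.

At $\xi=\eta$ we have $W(z)=\frac{z^{m+1}}{m+1}-\frac{|\eta|^2}2\frac{z^{m-1}}{m-1}+\cdots$. By (5), $\Psi(\eta)=|\eta|^2/(m^2-1)=c_m$.

*Step 3: the Chebyshev values.* Let $C_l(\cos\omega)=\cos l\omega$. At $\chi$,

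$$P=2^{1-m}C_m,\qquad W=2^{-m}\Big(\frac{C_{m+1}}{m+1}-\frac{C_{m-1}}{m-1}\Big).$$

We have $C_m'(\chi_j)=(-1)^{j-1}m/\sin\omega_j$ and $C_{m\pm1}(\chi_j)=\mp(-1)^{j-1}\sin\omega_j$. So the vector $(W(\chi_j))_j$ is a multiple of $\alpha(\chi)$ and has mean zero. Hence $\beta_j(\chi)=-W(\chi_j)$, and iii follows. ∎

### B.2 Proof of Theorem 3.1

Changing the signs of $a$ and $f^*$ changes the signs of both $b$ and $h$, so we may assume $b>0$. The limit has length at most $m$ and is therefore a chain. By Lemma A.2, (6) holds for $t\ge t_0$ with $(Q_t,\gamma_t)\to(Q,\gamma)$, and the order of the $z_j$ no longer changes.

Relabel the neurons and write $z_j=\bar z+\epsilon\xi_j$ with $\xi\in\mathcal X$ and $\epsilon>0$. Then $\epsilon\to0$ and

$$a_j=(b+o(1))\,\epsilon^{1-m}\alpha_j(\xi).\tag{7}$$

In particular, every $|a_j|$ is at least a constant times $\epsilon^{1-m}$. All estimates below are uniform over $\xi\in\mathcal X$.

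*Step 1: the velocity of the outgoing weights.* Let $\rho_t=R_t\circ\gamma_t$. It converges to $R\circ\gamma$ with all derivatives near $z_*$. By (1),

$$\dot a_j=-\rho_t(z_j),\qquad a_j\rho_t'(z_j)=-\dot w_j\cdot\gamma_t'(z_j).$$

Interpolate $\rho_t'$ at the $z_j$ and use $1/P'(z_j)=a_j/Q_t(z_j)$. This gives the identity

$$\rho_t'(z)=-\sum_j\frac{\dot w_j\cdot\gamma_t'(z_j)}{Q_t(z_j)}\prod_{i\ne j}(z-z_i)+P(z)\,\rho_t'[z_1,\dots,z_m,z].\tag{8}$$

On $[z_m,z_1]$, the sum is $O(\epsilon^{m-1}|\dot w|)$ and the divided difference is $h+o(1)$. Integrating from $z_j$ to $z_i$ and averaging over $i$ yields

$$\dot a_j-\frac1m\sum_i\dot a_i=\epsilon^{m+1}\big(h\beta_j(\xi)+o(1)\big)+O(\epsilon^m|\dot w|).$$

We have $\epsilon^m|\dot w|\le\epsilon^{2m}+|\dot w|^2$. The first term is $o(\epsilon^{m+1})$ and the second is integrable. Also $\sum_ia_i$ converges. Define

$$S(t)=\int_{t_0}^t\epsilon^{m+1},\qquad B(t)=\int_{t_0}^t\epsilon^{m+1}\beta(\xi).$$

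Since $\beta$ is bounded on $\mathcal X$, we get $|a|=O(S+1)$. Hence $S\to\infty$, and

$$a=hB+o(S).\tag{9}$$

*Step 2: the shape.* Let $e$ be the common unit direction of $\alpha(\chi)$ and $\beta(\chi)$, and let $\beta_0=|\beta(\chi)|$. Then $c_m=\beta_0|\alpha(\chi)|$. Applying Lemma 3.2 with $\chi$ in either argument gives

$$e\cdot\beta(\xi)\ge\beta_0,\qquad c_m/|\alpha(\xi)|\le\beta_0 .$$

The first inequality implies $e\cdot B\ge\beta_0S$. The entries of $a$ and $e$ have the same signs, so (9) forces $h>0$. By (7) and (9), $B/|B|=\alpha(\xi)/|\alpha(\xi)|+o(1)$. Using $\alpha(\xi)\cdot\beta(\xi)=c_m$ and the second inequality,

$$\frac d{dt}|B|=\epsilon^{m+1}\Big(\frac{c_m}{|\alpha(\xi)|}+o(1)\Big)\le(\beta_0+o(1))\,\dot S .$$

Thus $\beta_0S\le e\cdot B\le|B|\le(\beta_0+o(1))S$, so $B=\beta_0S\,(e+o(1))$. It follows that $\alpha(\xi)/|\alpha(\xi)|\to e$. By Lemma 3.2(ii), $\xi\to\chi$.

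*Step 3: the scale.* Comparing (7) with (9) and using Lemma 3.2(iii),

$$(2/\epsilon)^{m-1}\sim KS,\qquad K=\frac{2^{1-m}m^2h}{(m^2-1)\,b}.$$

Since $\dot S=\epsilon^{m+1}$, the derivative of $(KS)^{2m/(m-1)}$ tends to $\frac{2m}{m-1}2^{m+1}K=\Lambda$. Hence $(2/\epsilon)^{2m}\sim\Lambda t$. Substituting into (7) and into $w_j-\bar w=\epsilon\xi_jv+o(\epsilon)$ gives (3). ∎

### B.3 Proof of Theorem 3.3

Apply Lemma A.2 to a component of order $m-1$ to obtain $z$ and $\gamma_t\to\gamma$. The formula for $Q^i$ in its proof applies to every component. This gives (6), and (2) in the limit. Put

$$q_t=Q_t/|Q_t|,\qquad A_j=|Q_t(z_j)|/P'(z_j),\qquad \rho_t=q_t\cdot(R_t\circ\gamma_t).$$

Then $a_j=A_jq_t(z_j)$, the scalars $A_j$ satisfy (7), and $\sum_jA_j=|Q_t|[z_1,\dots,z_m]$ is bounded. By (4),

$$\dot A_j=-\rho_t(z_j),\qquad\rho_t'(z_j)=-\frac{\dot w_j\cdot\gamma_t'(z_j)}{A_j}-q_t'(z_j)\cdot\dot a_j .$$

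The last term is the only change in Step 1 above, and it vanishes when $d_{\rm out}=1$. Otherwise the gaps between the $z_j$ are comparable, by assumption or because $m=2$. The term then adds $O(|\dot a|)$ to (8), and $O(\epsilon|\dot a|)$ to the velocity of $A$. For every $\delta>0$,

$$\epsilon|\dot a|\le\delta\epsilon^{m+1}+\delta^{-1}\epsilon^{1-m}|\dot a|^2\le\delta\dot S+C\delta^{-1}|A|\,|\dot a|^2 .$$

Let $M(t)=\max_{[t_0,t]}|A|$, which tends to infinity. Since $|\dot a|^2$ is integrable, $\int_{t_0}^t|A||\dot a|^2=o(M)$. This gives first $M=O(S)$, and then $A=hB+o(S)$. Steps 2 and 3 apply to $A$ unchanged. ∎

## C Proof of Theorem 4.1

We introduce smooth coordinates near a sum of chains and analyze the flow in them. We then exclude all other limits for generic targets.

### C.1 Coordinates Near a Sum of Chains

Fix lengths $m_1,\dots,m_r$ and a coordinate $z$ for each chain. Let $u=(\bar z_k,Q_k,\gamma_k)_k$ range over the open set where $Q_k(\bar z_k)\ne0$ and the points $\gamma_k(\bar z_k)$ are distinct and form a regular set. Let $y=(y_k)_k$, where $y_k\in\mathbb R^{m_k}$ has zero sum. Define the smooth map

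$$F(u,y)=\sum_k(Q_k\,\Phi\circ\gamma_k)[\bar z_k+y_{k,1},\dots,\bar z_k+y_{k,m_k}].$$

When each $y_k$ has distinct entries, this is the network (6), and $(u,y)$ are coordinates on an open set of parameters. At $y=0$ it is the function of a sum of chains. In particular, $F$ takes values in $\mathcal M_{m_1+\dots+m_r}$. By (5),

$$F(u,y)=F(u,0)+\sum_k|y_k|^2G_k(u)+O(|y|^3),\qquad G_k=\frac{(Q_k\,\Phi\circ\gamma_k)^{(m_k+1)}(\bar z_k)}{2\,(m_k+1)!},\tag{10}$$

and $\partial_uF(u,y)=\partial_uF(u,0)+O(|y|^2)$.

**Lemma C.1.** *The partial derivatives $\partial_uF(u,0)$ and the vectors $G_k(u)$ are linearly independent.*

*Proof.* By Lemma A.1(i), it suffices to treat the underlying distributions, one point at a time. A relation has the form

$$\big(\dot Q\,\phi\circ\gamma+Q\,\dot\gamma\cdot(\nabla\phi)\circ\gamma\big)^{(m-1)}+\lambda(Q\,\phi\circ\gamma)^{(m)}+\lambda'(Q\,\phi\circ\gamma)^{(m+1)}=0$$

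at $\bar z$, for all $\phi$. The variation $\dot\gamma$ has no $z$-component. Testing on functions of $z$ gives $\lambda'=0$, $\lambda=0$ and $\dot Q=0$ in turn. Testing on another coordinate times a function of $z$ gives $\dot\gamma=0$. ∎

Put $\mathcal L=\frac12\|F-f^*\|^2$, $\mathcal L_0(u)=\mathcal L(u,0)$ and $\kappa_k(u)=\langle F(u,0)-f^*,G_k(u)\rangle$. At a critical point of $\mathcal L_0$, varying $Q_k$ and $\bar z_k$ shows that the derivatives of $R\circ\gamma_k$ of orders $0,\dots,m_k$ vanish at $\bar z_k$. Hence, at such a point,

$$\kappa_k=\frac{b_kh_k}{2(m_k+1)} .\tag{11}$$

Call a critical point $u_*$ *stable* if the Hessian of $\mathcal L_0$ is positive definite there and $\kappa_k(u_*)>0$ whenever $m_k\ge2$.

### C.2 The Flow Near a Stable Limit

**Proposition C.2.** *Let $\sum_km_k=n$ and let $u_*$ be stable. Every trajectory whose coordinates come sufficiently close to $(u_*,0)$ satisfies conclusions i–iii of Theorem 4.1.*

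*Proof.* On a small ball around $(u_*,0)$, the excess loss $E=\mathcal L-\mathcal L_0(u_*)$ satisfies

$$E=\mathcal L_0(u)-\mathcal L_0(u_*)+\sum_k\kappa_k(u)|y_k|^2+O(|y|^3)\asymp|u-u_*|^2+|y|^2 .\tag{12}$$

Since $E$ decreases, a trajectory starting near the center cannot reach the boundary of the ball. Two entries of a $y_k$ cannot meet in finite time, because (6) would make an outgoing weight infinite. So the coordinates remain valid. We claim that on the ball

$$|y_k|^{m_k+1}\le C|\nabla L|,\qquad |u-u_*|\le C\big(|\nabla L|+|y|^2\big),\tag{13}$$

where $\nabla L$ is the gradient in the original parameters.

For the first bound, let $m_k\ge2$. By (11), $h_k\ne0$, and on a small ball the divided difference in (8) is within $|h_k|/2$ of $h_k$. Integrate (8) over the largest gap between consecutive nodes. The last term contributes at least a constant times $|y_k|^{m_k+1}$ in absolute value. The other two terms are $O(|\nabla L|)$.

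For the second bound, fix a group and note that the coefficients of $P-(z-\bar z)^{m_k}$ are $O(|y|^2)$. Differentiating (8) gives

$$\rho^{(l)}(\bar z)=O(|\nabla L|+|y|^2)\qquad(1\le l\le m_k).$$

Taylor expansion of $\rho(z_1)=-\dot a_1$ gives the same bound for $l=0$. Up to $O(|y|^2)$, the derivatives of $\mathcal L$ in $\bar z_k$ and $Q_k$ are bounded combinations of these numbers. Varying $\gamma_k$ moves only the incoming vectors, at bounded speed, so those derivatives are $O(|\nabla L|)$. Thus $\nabla\mathcal L_0(u)=O(|\nabla L|+|y|^2)$, and the claim follows because the Hessian is invertible.

Along some sequence of times, $\nabla L\to0$. By (12) and (13), $E\to0$ along it, and hence for all times. So $(u,y)\to(u_*,0)$, which proves i. Theorem 3.1 gives ii.

Let $\ell(t)=\sum_k\kappa_k(u_*)|y_k|^2$. From (12), (13) and $\dot E=-|\nabla L|^2$,

$$(1-o(1))\,\ell\le E\le(1+o(1))\,\ell-C\dot E .$$

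If all $m_k=1$, then $\ell=0$, and $E$ and $|u-u_*|$ decay exponentially. Otherwise (3) gives $|y_k|^2\sim2m_k(\Lambda_kt)^{-1/m_k}$ for $m_k\ge2$. By (11), $\ell$ is then asymptotic to the power law in iii. Integrating the upper inequality with the factor $e^{t/C}$ gives $E\sim\ell$. ∎

### C.3 Splitting a Piece That Is Not a Chain

Call a piece *planar* if $\dim\mathfrak m/\mathfrak m^2\le2$, that is, if two elements generate $A_T$. Every piece is planar when $d\le2$. So is every piece of length at most four. Indeed, otherwise $\mathfrak m^2=0$, and a piece of order at most one has length at most two.

**Lemma C.3.** *Let $T$ be a planar piece of length $m$ and order $s$. Then $f_T\in\mathcal M_m$. If $T$ is not a chain, there is a smooth curve in $\mathcal M_m$, defined for both signs of its parameter, passing through $f_T$ with velocity $f_D$. Here $D$ is a piece at the same point, and $D$ is not the velocity at $T$ of any smooth curve of pieces of length $m$ and order $s$.*

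*Proof.* We use induction on $m$. For chains, $f_T\in\mathcal M_m$ by (2) and (5). So let $m>s+1$, and place $T$ at $0$.

*The curve.* Choose a linear form $z$ with $T(z^s)\ne0$. Then $z\notin\mathfrak m^2$, and $z$ does not generate $A_T$. Choose a second linear form $z'$ so that $z,z'$ generate it. Write $w=\Gamma(z,z')$ in $A_T$, where $\Gamma$ is a polynomial graph over the $(z,z')$-plane with $\Gamma(0)=0$. Let $Z,Z'$ be the operators of multiplication by $z,z'$ on $A_T$.

The form $T(pq)$ is non-degenerate on $V=\operatorname{span}(1,\dots,z^s)$. Let $\Pi$ be the orthogonal projection onto $V$ for this form. Since $Z$ is self-adjoint and preserves $V$, it commutes with $\Pi$.

If $p\in\mathfrak m^i$, then $T(pz^l)=0$ for $l>s-i$, which forces $\Pi p\in z^iV$. So $\Pi$ preserves each $\mathfrak m^i$, while $Z'$ maps $\mathfrak m^i$ into $\mathfrak m^{i+1}$. Therefore

$$Z'_\tau=Z'+\tau\Pi$$

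commutes with $Z$ and has the same eigenvalues as $\tau\Pi$. These are $\tau$, with multiplicity $s+1$, and $0$, with multiplicity $m-s-1$. Define

$$T_\tau(\phi)=T\big((\phi\circ\Gamma)(Z,Z'_\tau)\,1\big).$$

A smooth function is evaluated on these operators by Taylor expansion in the nilpotent $Z$ and Hermite interpolation at the eigenvalues of $Z'_\tau$. So $T_\tau(\phi)$ is smooth in $\tau$, and $T_0=T$. The derivative $D$ at $\tau=0$ involves only derivatives of $\phi$ at $0$ of order at most $m+s$.

For $\tau\ne0$, the two generalized eigenspaces split $T_\tau$ into planar pieces at $\Gamma(0,\tau)$ and $\Gamma(0,0)$. Their lengths are at most $s+1$ and $m-s-1$. By induction, $f_{T_\tau}\in\mathcal M_m$. Letting $\tau\to0$ gives $f_T\in\mathcal M_m$.

*The velocity.* Choose polynomials $p_1,\dots,p_m$ forming a basis of $A_T$. For a functional $U$ with moments close to those of $T$, and a linear form $\ell$, put

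$$\bar\ell(U)=\frac1m\operatorname{tr}\Big[\big(U(p_ip_j)\big)^{-1}\big(U(\ell p_ip_j)\big)\Big].$$

Suppose $U(p)=\lambda(p(X)v_0)$ for a tuple $X$ of commuting $m\times m$ matrices, a vector $v_0$ and a covector $\lambda$. The two matrices above then factor as $MN$ and $M\ell(X)N$ with $M,N$ square. Hence $\bar\ell(U)=\frac1m\operatorname{tr}\ell(X)$. In particular, for a piece of length $m$, $\bar\ell$ is the value of $\ell$ at its point.

It follows that the smooth function of finitely many moments

$$\Xi(U)=U\Big(\big(z'-\bar z'(U)\big)\big(z-\bar z(U)\big)^s\Big)$$

vanishes on all nearby pieces of length $m$ and order $s$. For $T_\tau$ we have $\bar z=0$ and $\bar z'=\tau(s+1)/m$, so

$$\Xi(T_\tau)=\tau\Big(1-\frac{s+1}m\Big)T(z^s).$$

This has non-zero derivative, which proves the last assertion. ∎

### C.4 Generic Targets

**Lemma C.4.** *Let $\mathcal Z$ be a manifold, and let $J,J_1,\dots,J_N:\mathcal Z\to H$ be smooth. Suppose that $J_1,\dots,J_N$ are linearly independent at each point and lie in the closed span of the neurons. Then, almost surely, $0$ is a regular value of the map $(\langle J-f^*,J_l\rangle)_{l\le N}$. In particular, this map has no zero if $N>\dim\mathcal Z$.*

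*Proof.* Near any point there is $I$ such that the matrix $(\langle g_i,J_l\rangle)_{i\le I,\,l\le N}$ has rank $N$. Condition on the $\zeta_i$ with $i>I$. The map is a submersion in $(\zeta_1,\dots,\zeta_I)$, so the parametric form of Sard's theorem gives the claim on this neighborhood. Countably many neighborhoods cover $\mathcal Z$. ∎

We obtain two almost sure properties.

**(G1)** *In each of the finitely many coordinate systems of C.1 with total length at most $n$, every critical point of $\mathcal L_0$ has an invertible Hessian and all $\kappa_k\ne0$.*

This follows from Lemmas C.1 and C.4. Apply the latter first to the vectors $\partial_uF$, and then to these vectors together with one $G_k$.

**(G2)** *Let $T$ have regular support, planar pieces, and length at most $n$. If $f_T$ is a local minimizer on $\mathcal M_n$, then all pieces of $T$ are chains.*

To prove this, fix the number of pieces and their lengths and orders, with the first piece not a chain. There are finitely many choices. In terms of points and coefficients, these distributions form a semialgebraic set, because length and planarity are rank conditions.

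The data $z,z',\Gamma$ in Lemma C.3 can be chosen semialgebraically, which makes $D$ a semialgebraic function on this set. The set is therefore a finite union of smooth manifolds on each of which $D$ is smooth (semialgebraic choice and stratification; see Bochnak et al., 1998).

Work in a chart of one of these manifolds. The partial derivatives of $T$ are linearly independent distributions, since moving a piece of order $s$ creates a non-zero term of order $s+1$. By Lemma C.3, $D$ is not in their span. By Lemma A.1(i), the corresponding vectors in $H$ are linearly independent too.

By Lemma C.3 again, each of these vectors is the velocity of a two-sided curve in $\mathcal M_n$. At a local minimizer, $f_T-f^*$ is orthogonal to all of them. There is one more vector than the dimension of the manifold, so Lemma C.4 excludes this almost surely.

### C.5 End of the Proof

Assume (G1) and (G2). Let the network function tend to a local minimizer along times $t_i\to\infty$. By Lemma A.1, after passing to a subsequence, the nodes converge and the measures converge to a distribution $T$ with regular support and length at most $n$.

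Under each hypothesis of the theorem, either $d\le2$ or, by the counting principle, all pieces have length at most four. So the pieces are planar. By (G2), they are chains.

The residual function of $f_T$ is not identically zero. This follows from (G1) if $T\ne0$, and it holds almost surely for $T=0$. If the length of $T$ were less than $n$, then $f_T+a\Phi(w)$ would lie in $\mathcal M_n$ and have smaller loss for a suitable $w$ and small $a$. So the length is $n$, and exactly $m_k$ nodes tend to the $k$-th chain.

Write $f_T=F(u_*,0)$. Local minimality gives a positive semidefinite Hessian of $\mathcal L_0$, and $\kappa_k\ge0$ whenever $m_k\ge2$. By (G1), $u_*$ is stable. By Lemma A.2, the coordinates of $\theta(t_i)$ tend to $(u_*,0)$. Proposition C.2 completes the proof. ∎

## D Proof of Theorem 4.2

*Part i.* Choose a regular set of distinct points $p_1,\dots,p_r$, and let $v$ be the first coordinate vector. Let $u_0$ have $Q_k=1$, with $\gamma_k$ the line through $p_k$ in direction $v$. Write $F_0=F(u_0,0)$ and $G_k=G_k(u_0)$. Let $\perp$ denote projection onto the orthogonal complement of the range of $\partial_uF(u_0,0)$.

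The vectors $G_k^\perp$ with $m_k\ge2$ are linearly independent. The point of least norm in their convex hull has positive inner product with each of them. Perturbing it, we find $\lambda_k>0$ such that $G=\sum_{m_k\ge2}\lambda_kG_k$ satisfies $\langle G^\perp,G_k\rangle>0$ whenever $m_k\ge2$.

For small $\tau>0$, put $\tau_k=\tau\sqrt{\lambda_k/(m_k(m_k+1))}$ if $m_k\ge2$, and $\tau_k=0$ otherwise. Taylor expansion gives

$$f^\tau:=\sum_k\frac{\big(\partial_v^{m_k-1}+\tau_k\partial_v^{m_k}\big)\Phi(p_k-\tau_kv)}{(m_k-1)!}=F_0-\tau^2G+O(\tau^3).$$

Our open set of targets is $\{f^*:\|f^*-f^\tau\|<\tau^3\}$. The function $f^\tau$ comes from chains of total length $n+r'$, so this set contains teachers with $n+r'$ neurons.

For the target $F_0$, the point $u_0$ is a minimum of $\mathcal L_0$ with positive definite Hessian, by Lemma C.1. For our targets, the implicit function theorem gives such a minimum $u_*=u_0+O(\tau^2)$, with

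$$F(u_*,0)-f^*=\tau^2G^\perp+O(\tau^3).$$

Thus $\kappa_k(u_*)=\tau^2\langle G^\perp,G_k\rangle+O(\tau^3)$, which is positive for $m_k\ge2$ and small $\tau$. So $u_*$ is stable, and Proposition C.2 proves i.

*Part ii.* We first bound the loss from below on a ball around $(u_0,0)$ that does not depend on $\tau$. Let $N=|u-u_*|+|y|^2$ and $\Delta=F(u,y)-F(u_*,0)$. By (10),

$$\Delta=\partial_uF(u_*,0)(u-u_*)+\sum_k|y_k|^2G_k(u_*)+O(N^2+|y|^3).$$

Lemma C.1 gives $\|\Delta\|\asymp N$ on a small ball. With constants independent of $\tau$, and for a small enough ball and small $\tau$,

$$\begin{aligned}\mathcal L-\mathcal L_0(u_*)&=\tfrac12\|\Delta\|^2+\langle F(u_*,0)-f^*,\Delta\rangle\\&\ge cN^2+c\tau^2|y|^2-C\tau^2(N^2+|y|^3)\ \ge\ \tfrac c2N^2 .\end{aligned}\tag{14}$$

Next we show that every $n$-neuron erf network close enough to $F_0$ has coordinates in this ball, after sign flips and relabeling. Take any sequence of networks tending to $F_0$, and put $\hat w=w/\sqrt{1+|w|^2}$. For erf,

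$$\mathbb E_x\,\sigma\big(w\cdot(x+x')\big)=\sigma(\hat w\cdot x').$$

The Taylor coefficients of $\mathbb E_xf(x+x')$ at $x'=0$ are continuous functionals of $f\in H$, and all odd Taylor coefficients of $\sigma$ are non-zero. Hence the measures $\sum_ja_j(\delta_{\hat w_j}-\delta_{-\hat w_j})$ converge on all polynomials. Their limit has a piece of order $m_k-1$ at each of the points $\pm\hat p_k$.

The $2n$ nodes lie in the unit ball, so they converge along a subsequence. By Lemma A.1(ii) and the counting principle, exactly $m_k$ of them tend to each of $\pm\hat p_k$. After sign flips, $m_k$ incoming vectors tend to $p_k$, and their measure tends to the $k$-th chain of $u_0$. By Lemma A.2, the coordinates tend to $(u_0,0)$. This proves the assertion.

Finally, $\mathcal L_0(u_*)=O(\tau^4)$. Any network with loss below $\mathcal L_0(u_*)+\tau^4$ is therefore within $O(\tau^2)$ of $F_0$, and (14) applies to it. Its coordinates have $y\ne0$. So $\inf L=\mathcal L_0(u_*)$, the infimum is not attained, and near-optimal networks have coordinates near $(u_*,0)$. Sign flips commute with gradient flow, so Proposition C.2 proves ii. ∎
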